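\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\oB}{\overline{B}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\Loss}{Loss}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Abstention and concentration of optimal attacks]{On the value of abstention and the concentration of optimal attacks in multiclass adversarial training}
\author{Claude}
\date{Autonomous unpublished manuscript}

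\begin{document}

\begin{abstract}
We ask how much the optimal adversarial risk of a $K$-class problem in $\R^d$ can be lowered by letting the classifier abstain on a set of small volume $v$, when the data have bounded densities. For two classes the gain is $O(v)$. We prove that in general the worst-case gain is of exact order $v^{1/\min\{K-1,d\}}$ for Euclidean perturbations, and is $v^{1/(d+1-\lceil 2d/K\rceil)+o(1)}$ for $\ell^\infty$ perturbations. For $K\geq4$, the Euclidean norm is the only $\ell^p$ norm whose exponent does not tend to zero as $d$ grows. The upper bounds follow from a regularity theorem for generalized barycenters: some optimal attack gives mass $O(\delta^s)$ to every ball of radius $\delta$, where $s=\max\{d-K+2,1\}$ for $\ell^2$ and $s=\lceil 2d/K\rceil$ for $\ell^\infty$. Both values of $s$ are optimal. We also find the optimal rate at which attacks with bounded densities approach the value of the game.
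\end{abstract}

\maketitle

\section{Introduction}

Adversarial training protects a classifier against small perturbations of its inputs by making it play against an adversary. When the learner may use any measurable rule, the value of this game is a limit on robustness that no model can overcome. Garc\'ia Trillos, Jacobs and Kim \cite{GJKmot,GJK} identified this value in the multiclass setting through a generalized barycenter problem, and studied saddle points formed by a Borel classifier and an optimal attack.

Small sets play an unusual role in that theory. As stressed in \cite{GJK}, the adversary changes the data distribution, so a set that is negligible for the clean data need not be negligible for the game. The same paper explains why a standard device for modifying binary classifiers on null sets does not extend to several classes: the modified class probabilities may add up to more than one at some points. This suggests a quantitative question. \emph{If the learner is excused from the rules on a set of volume $v$, how much can it gain?} The most generous excuse is to count no attack that lands in the set as a success. This has a practical meaning: the classifier abstains there and reports an attack. Without an adversary, and with bounded densities, changing the rules on such a set is worth $O(v)$.

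The question has a counterpart for the adversary. A small set can be valuable to the learner only if every good attack is forced to send much of its mass into it. We therefore need to know \emph{how concentrated an optimal attack is forced to be}.

The purpose of this paper is to answer both questions for the two standard threat models, $\ell^2$ and $\ell^\infty$. The answers differ sharply. With three classes and $d\geq 2$, a set of volume $v$ is worth up to $\sqrt v$ against a Euclidean adversary, whatever the dimension. Against an $\ell^\infty$ adversary it can be worth roughly $v^{3/d}$. The Euclidean exponent comes from an estimate for Wasserstein barycenters that remains uniform as the cost degenerates to a hard constraint. The $\ell^\infty$ exponent is attained by data built from flows on graphs and a construction from additive combinatorics.

\subsection{Organization of the paper}
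Section \ref{sec:setup} describes the models. The main results are stated in section \ref{sec:main} and compared with earlier work in section \ref{sec:discussion}. Section \ref{sec:tools} develops the tools. In section \ref{sec:proofs} we prove the main results: first the upper bounds (sections \ref{sec:frostman} and \ref{sec:upper}), and then the lower bounds for $\ell^2$, $\ell^\infty$ and the other $\ell^p$ norms (sections \ref{sec:l2}--\ref{sec:lp}). Section \ref{sec:conclusion} lists some remaining questions.

\section{Set-up and main results}\label{sec:setup}

The feature space is $\R^d$ with a norm $\|\cdot\|$, whose closed balls are denoted by $\oB_\varepsilon(x)$. We write $|\cdot|$ for the Euclidean norm, $x^e$ for the $e$-th coordinate of $x$, and $\vol$ for Lebesgue measure. The label set is $\Y=\{1,\dots,K\}$ with $K\geq2$. A data distribution is a tuple $\mu=(\mu_1,\dots,\mu_K)$ of positive Borel measures on $\R^d$ whose masses add up to one. Let $\F$ be the set of soft classifiers, that is, of Borel maps $f:\R^d\to[0,1]^K$ with $\sum_if_i\leq1$. The risk of $f$ is $R(f,\mu):=\sum_i\int(1-f_i)\,d\mu_i$, and the optimal adversarial risk in the closed-ball model is
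\begin{equation}\label{eq:closed}
R_\varepsilon(\mu):=\inf_{f\in\F}\sum_{i\in\Y}\int\sup_{\tilde x\in\oB_\varepsilon(x)}\{1-f_i(\tilde x)\}\,d\mu_i(x).
\end{equation}
Integrands of this type are universally measurable, and measures are completed where necessary.

An \emph{attack with budget $\varepsilon$} is a tuple $\nu=(\nu_1,\dots,\nu_K)$ such that each pair $(\mu_i,\nu_i)$ has a coupling concentrated on $\{\|x-\tilde x\|\leq\varepsilon\}$. Its value is
\[
\val(\nu):=\inf_{f\in\F}R(f,\nu)=1-(\nu_1\vee\dots\vee\nu_K)(\R^d),
\]
where $\nu_1\vee\dots\vee\nu_K$ is the smallest measure that dominates every $\nu_i$. We will use the known duality
\begin{equation}\label{eq:duality}
R_\varepsilon(\mu)=\max\{\val(\nu):\nu\text{ is an attack with budget }\varepsilon\}.
\end{equation}
See \cite[Proposition 7 and Corollary 32]{GJKmot} for the distributional form of the game, and \cite{PJ,GJK} for its equivalence with \eqref{eq:closed}. A maximizer is an \emph{optimal attack}, and $\nu_1\vee\dots\vee\nu_K$ is then a generalized barycenter of $\mu$. By scaling, we take the budget to be $1$ unless we say otherwise.

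A \emph{classifier with abstention} is a pair $(f,Z)$, where $f\in\F$ and $Z\subseteq\R^d$ is Borel. As is customary \cite{Tramer}, abstaining on a clean input is an error, while abstaining on a perturbed input is not. The adversarial loss at $(x,i)$ is thus
\[
\ell_{f,Z}(x,i):=\begin{cases}1&\text{if }x\in Z,\\ \sup_{\tilde x\in\oB_1(x)\setminus Z}\{1-f_i(\tilde x)\}&\text{if }x\notin Z.\end{cases}
\]
The learner's gain from abstaining on a set of volume $v$ is
\[
\Gain_\mu(v):=R_1(\mu)-\inf_{f\in\F,\ \vol(Z)\leq v}\ \sum_{i\in\Y}\int\ell_{f,Z}(x,i)\,d\mu_i(x).
\]
The adversary's loss from using densities bounded by $M$ is
\[
\Loss_\mu(M):=R_1(\mu)-\sup\{\val(\nu):\nu\text{ is an attack and }\nu_i\leq M\vol\text{ for all }i\}.
\]
Let $\D_L$ be the set of data distributions for which every $\mu_i$ is supported in $[-L,L]^d$ and has density at most $L$. We study the worst cases
\[
\Gain(v):=\sup_{\mu\in\D_L}\Gain_\mu(v),\qquad\Loss(M):=\sup_{\mu\in\D_L}\Loss_\mu(M).
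\]
In all lower bounds, $L$ is assumed to exceed a constant depending on $d$, $K$ and the norm. The letters $c$ and $C$ denote positive constants that depend only on $d$, $K$, $L$ and the norm.

\subsection{Main results}\label{sec:main}

Our first theorem determines the value of abstention.

\begin{theorem}\label{thm:gain}
The following bounds hold for all sufficiently small $v>0$.
\begin{enumerate}[(i)]
\item If $K=2$, then $\Gain(v)\leq Cv$ for every norm.
\item For the Euclidean norm, with $r=\min\{K-1,d\}$,
\[
c\,v^{1/r}\leq\Gain(v)\leq C\,v^{1/r}.
\]
A single $\mu\in\D_L$ satisfies the lower bound for all small $v$.
\item For the $\ell^\infty$ norm, with $r=d+1-\lceil2d/K\rceil$,
\[
e^{-C\sqrt{\log(1/v)}}\,v^{1/r}\leq\Gain(v)\leq C\,v^{1/r}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The penalty for abstaining on clean inputs plays no role. The upper bounds are proved without using it, and in the lower bounds the set $Z$ contains no clean data. Theorem \ref{thm:gain} therefore also gives the gain from dropping the constraint $\sum_if_i\leq1$ on a set of volume $v$, since the learner would then take $f_1=\dots=f_K=1$ on that set.
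\end{remark}

The upper bounds rest on a regularity theorem for the adversary. Define
\begin{equation}\label{eq:s}
s:=\begin{cases}
d&\text{if }K=2,\\
\max\{d-K+2,1\}&\text{for the Euclidean norm},\\
\lceil2d/K\rceil&\text{for the $\ell^\infty$ norm},\\
\lceil d/K\rceil&\text{in all other cases},
\end{cases}
\qquad r:=d+1-s.
\end{equation}
The first three lines agree where they overlap, and $r$ is the number that appears in Theorem \ref{thm:gain}.

\begin{theorem}\label{thm:frostman}
For every $\mu\in\D_L$ and every budget $\varepsilon\in(0,1]$ there is an optimal attack $\nu$ such that
\begin{equation}\label{eq:frostman}
\nu_i(\oB_\delta(z))\leq C\delta^s\qquad\text{for all }i\in\Y,\ z\in\R^d,\ \delta>0.
\end{equation}
The exponent is optimal for $\ell^2$ and $\ell^\infty$, in the following sense (with budget $1$).
\begin{enumerate}[(i)]
\item For the Euclidean norm there is $\mu\in\D_L$ such that every optimal attack satisfies $\sup_z\nu_1(\oB_\delta(z))\geq c\,\delta^s$ for all small $\delta$.
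\item For the $\ell^\infty$ norm and every small $\delta$ there is $\mu\in\D_L$ such that every optimal attack satisfies $\sup_z\nu_1(\oB_\delta(z))\geq e^{-C\sqrt{\log(1/\delta)}}\,\delta^s$.
\end{enumerate}
\end{theorem}

By \eqref{eq:frostman}, a Euclidean adversary never needs to put mass on a set of Hausdorff codimension greater than $K-2$, however large $d$ is. The same exponents govern the price of bounded densities.

\begin{theorem}\label{thm:loss}
Let $M$ be sufficiently large. If $s=d$, then $\Loss(M)=0$. If $s<d$, then
\[
\Loss(M)\leq CM^{-1/(d-s)}.
\]
In the latter case $\Loss(M)\geq cM^{-1/(d-s)}$ for the Euclidean norm, and $\Loss(M)\geq e^{-C\sqrt{\log M}}M^{-1/(d-s)}$ for the $\ell^\infty$ norm.
\end{theorem}

Finally, we show that an exponent independent of the dimension is special to $p=2$.

\begin{theorem}\label{thm:lp}
Let $K\geq4$, $d\geq4$, and $1\leq p<\infty$ with $p\neq2$. For the $\ell^p$ norm and all sufficiently small $v$,
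\[
\Gain(v)\geq v^{\kappa/d},\qquad\text{where }\kappa=\frac{10}{|1/2-1/p|}.
\]
\end{theorem}

\subsection{Discussion and literature review}\label{sec:discussion}

Existence of robust classifiers was studied for two classes in \cite{AFM,PJ,BGM}, and for several classes in \cite{GJK}. The barycenter formulation of \cite{GJKmot} was extended to general losses in \cite{GG}. Kim and Kwon \cite{KK} prove uniqueness and stability of optimal attacks for strictly convex costs, a class that excludes the hard budget considered here. For $K=2$, the role of null sets in the open-ball model is analyzed in \cite{BGM}. We are not aware of earlier estimates for sets of small positive volume.

Abstention is a well-studied defense. Tram\`er \cite{Tramer} showed that, for hard classifiers with no restriction on $Z$, abstention at budget $\varepsilon$ is equivalent to classification at budget $\varepsilon/2$. Balcan, Blum, Sharma and Zhang \cite{BBSZ} established its power against attacks along random subspaces. Our question concerns the regime in which $Z$ is small.

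The closest results to Theorem \ref{thm:frostman} concern Wasserstein barycenters. For the quadratic cost, density bounds are due to McCann \cite{McCann} for two measures and to Agueh and Carlier \cite{AC} for several. The case $K=2$ of our theorems is a limiting form of McCann's bound, and is included for comparison. Brizzi, Friesecke and Ried proved absolute continuity for smooth costs with positive definite Hessian \cite{BFRh}, and studied the costs $|x-z|^p$ with $1<p<\infty$ in \cite{BFRp}. For the latter costs, $L^q$ bounds are investigated in \cite{BP}. A hard budget corresponds to $p=\infty$, and Theorem \ref{thm:frostman}(i) shows that no $L^\infty$ bound survives in this limit when $K\geq3$ and $d\geq2$.

We start from the local monotonicity inequality of \cite[Lemma 5.2]{BFRh}, which is related to the work of Pass \cite{Pass}, and combine it with McCann's displacement interpolation. The new point is that moving the barycenter a fraction $\delta$ of the way toward one marginal replaces each degenerate factor of the Jacobian by at most $1/\delta$. It then suffices to count the degenerate factors. For the Euclidean norm there are at most $K-2$ of them.

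The $\ell^\infty$ and $\ell^p$ examples use Behrend's method \cite{Behrend} of fixing quadratic statistics of digits, in the spirit of Ruzsa and Szemer\'edi \cite{RS}. Quadratic forms that split over the vertices of a graph were used for a closely related purpose by Vrana and Christandl \cite{VC}. Here the vectors must in addition be circulations, because this is what turns the inequalities imposed by the budget into equalities. Lastly, we use that $R_\varepsilon$ is locally Lipschitz in $\varepsilon$. This follows from Kneser's inequality for parallel sets \cite{Kneser}. Estimates of this kind were applied to the binary adversarial risk by Jog \cite{Jog}.

\section{Generalized barycenters and bottlenecks}\label{sec:tools}

The first two subsections prepare the upper bounds, and the last two prepare the lower bounds.

\subsection{Common targets}

Fix a budget $\varepsilon$. A \emph{common target} of measures $m_1,\dots,m_k$ is a measure that has, with each $m_j$, a coupling concentrated on $\{\|x-z\|\leq\varepsilon\}$. By gluing, common targets are exactly the $z$-marginals of measures on
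\[
\{(x_1,\dots,x_k,z):\|x_j-z\|\leq\varepsilon\text{ for all }j\}
\]
whose $x_j$-marginals are the $m_j$. The next lemma is a form of the stratification in \cite[Propositions 14 and 15]{GJKmot}.

\begin{lemma}\label{lem:strat}
There are decompositions $\mu_i=\sum_{A\ni i}\mu_{i,A}$, indexed by nonempty sets $A\subseteq\Y$, such that each family $(\mu_{i,A})_{i\in A}$ has a common target. For any choice of common targets $\lambda_A$ of these families, $\nu_i:=\sum_{A\ni i}\lambda_A$ defines an optimal attack.
\end{lemma}

\begin{proof}
Let $\nu^*$ be an optimal attack, $\lambda^*:=\bigvee_i\nu_i^*$ and $g_i:=d\nu^*_i/d\lambda^*$. With the convention $\max\emptyset=0$, put
\[
\lambda_A^*:=\Big(\min_{i\in A}g_i-\max_{i\notin A}g_i\Big)_+\lambda^*.
\]
The factor in front of $\lambda^*$ is the length of the set of $t\in(0,1]$ with $\{i:g_i\geq t\}=A$. Hence $\sum_{A\ni i}\lambda^*_A=\nu^*_i$ and $\sum_A\lambda^*_A=\lambda^*$. Multiply the coupling of $\mu_i$ and $\nu_i^*$ by $(d\lambda^*_A/d\nu^*_i)(\tilde x)$, and let $\mu_{i,A}$ be the first marginal of the result. Then $\lambda_A^*$ is a common target of $(\mu_{i,A})_{i\in A}$. Any other common target $\lambda_A$ has the same mass. Since $\bigvee_i\nu_i\leq\sum_A\lambda_A$, we get $\val(\nu)\geq\val(\nu^*)$.
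\end{proof}

\subsection{An interpolation estimate for smooth costs}

Let $h\in C^2(\R^d)$ be strongly convex. For $\bx=(x_1,\dots,x_k)\in(\R^d)^k$, let
\[
c_h(\bx):=\min_{z\in\R^d}\sum_{j=1}^kh(x_j-z),
\]
and let $z(\bx)$ be the minimizer. It is characterized by $\sum_j\nabla h(x_j-z)=0$. Put
\[
H_j(\bx):=D^2h(x_j-z(\bx)),\qquad H(\bx):=\sum_jH_j(\bx).
\]
By the implicit function theorem $z$ is $C^1$ and $c_h$ is $C^2$, with
\begin{equation}\label{eq:derivs}
D_{x_l}z=H^{-1}H_l,\qquad D^2_{x_jx_l}c_h=-H_jH^{-1}H_l\quad(j\neq l).
\end{equation}
The eigenvalues of $H^{-1}H_j$ lie in $(0,1]$. The bound in the following proposition depends on $h$ only through $s$ and $\theta$.

\begin{proposition}\label{prop:interp}
Let $s\in\{1,\dots,d\}$ and $\theta\in(0,1]$. Suppose that for every $\bx$ there is an index $i$ such that $H^{-1}H_i(\bx)$ has at least $s$ eigenvalues in $[\theta,1]$. Let $m_1,\dots,m_k$ be compactly supported measures of equal mass with densities at most $L$, and let $\gamma$ minimize $\int c_h\,d\gamma$ among measures with these marginals. Then, for $z_0\in\R^d$, $D>0$ and $\delta\in(0,1)$,
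\[
\gamma\Big\{\bx:|z(\bx)-z_0|\leq\delta,\ \max_j|x_j-z(\bx)|\leq D\Big\}\leq kL\,\theta^{-s}(4+4D)^d\,\delta^s.
\]
\end{proposition}

\begin{proof}
Let $\Gamma:=\spt\gamma$, a compact set. For $\bx,\bx'\in\Gamma$, let $\bx^{(j)}$ and $\bx'^{(j)}$ be the tuples obtained from $\bx$ and $\bx'$ by exchanging their $j$-th entries. The support of an optimal plan for a continuous cost is monotone (see \cite[Proposition 3.4]{BFRh}), so
\begin{equation}\label{eq:swap}
c_h(\bx)+c_h(\bx')\leq c_h(\bx^{(j)})+c_h(\bx'^{(j)}).
\end{equation}
Fix an index $i$ and define $y(\bx):=(1-\delta)z(\bx)+\delta x_i$.

\emph{Step 1: $y$ is injective on $\Gamma$.} Write $z=z(\bx)$ and $z'=z(\bx')$. Using $z$ and $z'$ as competitors on the right of \eqref{eq:swap} gives
\begin{equation}\label{eq:twopoint}
h(x_j-z)+h(x_j'-z')\leq h(x_j'-z)+h(x_j-z').
\end{equation}
Suppose that $y(\bx)=y(\bx')$, and put $u=x_i-z$ and $u'=x_i'-z'$. Then $x_i-z'=(1-\delta)u+\delta u'$ and $x_i'-z=(1-\delta)u'+\delta u$. By strict convexity, \eqref{eq:twopoint} with $j=i$ forces $u=u'$, and hence $z=z'$. Now \eqref{eq:twopoint} is an equality for every $j$, so $z$ is also the minimizer for $\bx^{(j)}$. Thus $\nabla h(x_j'-z)=\nabla h(x_j-z)$, and $x_j'=x_j$.

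\emph{Step 2: a local volume bound.} Fix a point of $\Gamma$ and evaluate $H_j$ and $H$ there. Let $\bx,\bx'\in\Gamma$ tend to this point, and let $\Delta$ denote the difference between the values of a quantity at $\bx$ and at $\bx'$. By \eqref{eq:derivs} and \eqref{eq:swap},
\[
\Delta z=H^{-1}\sum_lH_l\Delta x_l+o(|\Delta\bx|),\qquad
\sum_{l\neq j}\Delta x_j^{\top}H_jH^{-1}H_l\Delta x_l\geq-o(|\Delta\bx|^2).
\]
Together these give, for every $j$, the inequality of \cite[Lemma 5.2]{BFRh}:
\begin{equation}\label{eq:BFR}
\Delta x_j^{\top}H_j\Delta z\geq\Delta x_j^{\top}H_jH^{-1}H_j\Delta x_j-o(|\Delta\bx|^2).
\end{equation}
Summing over $j$ shows that $|\Delta\bx|=O(|\Delta z|)$, and therefore $|\Delta\bx|=O(|\Delta y|+|\Delta x_i|)$. The implied constants may depend on $h$, $\delta$ and the base point, but they only enter error terms.

Let $G:=(1-\delta)H_iH^{-1}H_i+\delta H_i$, a positive definite symmetric matrix. By \eqref{eq:BFR} with $j=i$,
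\[
\Delta x_i^{\top}G\,\Delta x_i\leq\Delta x_i^{\top}H_i\Delta y+o(|\Delta y|^2+|\Delta x_i|^2).
\]
For $a:=G^{1/2}\Delta x_i$ and $b:=G^{-1/2}H_i\Delta y$ this reads $|a|^2\leq a\cdot b+o(|a|^2+|b|^2)$. Hence $|a|\leq2|b|$ on some neighborhood of the base point in $\Gamma$. On this neighborhood $G^{1/2}x_i$ is a $2$-Lipschitz function of $G^{-1/2}H_iy$. For every Borel subset $\Gamma'$ of it we obtain
\begin{equation}\label{eq:local}
\gamma(\Gamma')\leq L\vol\{x_i:\bx\in\Gamma'\}\leq2^dL\,\frac{\det H_i}{\det G}\,\vol(y(\Gamma')).
\end{equation}

\emph{Step 3: summation.} Let $\Gamma_i$ be the set of $\bx\in\Gamma$ such that $|z(\bx)-z_0|\leq\delta$, $|x_i-z(\bx)|\leq D$, and $H^{-1}H_i(\bx)$ has at least $s$ eigenvalues in $[\theta,1]$. It is compact. Since $(1-\delta)t+\delta\geq\max\{t,\delta\}$ for $t\in[0,1]$, at every point of $\Gamma_i$ we have
\[
\frac{\det G}{\det H_i}=\det\big((1-\delta)H^{-1}H_i+\delta I\big)\geq\theta^s\delta^{d-s}.
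\]
Partition $\Gamma_i$ into finitely many Borel sets to which \eqref{eq:local} applies with base points in $\Gamma_i$. By Step 1 their images under $y$ are disjoint Borel sets. These images lie within Euclidean distance $(1+D)\delta$ of $z_0$. Hence
\[
\gamma(\Gamma_i)\leq2^dL\,\theta^{-s}\delta^{s-d}\,\big(2(1+D)\delta\big)^d.
\]
Summing over $i$ completes the proof.
\end{proof}

\subsection{Bottlenecks}

All our lower bounds use data whose classes can be merged completely, but only by sending some of the mass into a small set. We write $S^+:=S+\oB_1(0)$.

\begin{lemma}\label{lem:bottleneck}
Suppose that $\mu_1,\dots,\mu_K$ have compact supports $S_1,\dots,S_K$ and a common target for the budget $1$. Let $E\subseteq S_1$ be compact, and let $Z$ be a Borel set, disjoint from every $S_i$, that contains $E^+\cap S_2^+\cap\dots\cap S_K^+$. Then:
\begin{enumerate}[(i)]
\item $\Gain_\mu(\vol(Z))\geq\mu_1(E)/K$;
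\item every optimal attack satisfies $\nu_1(Z)\geq\mu_1(E)$;
\item $\Loss_\mu(M)\geq(\mu_1(E)-M\vol(Z))/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The common target and the constant classifier show that $R_1(\mu)=1-1/K$. For $y\in E^+\setminus Z$, let $j\geq2$ be the first index with $y\notin S_j^+$. Set $f_1(y)=2/K$, $f_j(y)=0$, and $f_i(y)=1/K$ for the other labels. At all other points set every $f_i$ equal to $1/K$. Then $f\in\F$, $f_i\geq1/K$ on $S_i^+$ for every $i$, and $f_1=2/K$ on $E^+\setminus Z$. The pair $(f,Z)$ proves (i).

For any attack $\nu$, the measure $\nu_i$ is concentrated on $S_i^+$ and $\nu_1(E^+)\geq\mu_1(E)$. Therefore
\[
\val(\nu)\leq R(f,\nu)\leq1-\frac1K-\frac{\mu_1(E)-\nu_1(Z)}K,
\]
which gives (ii) and (iii).
\end{proof}

\begin{remark}\label{rem:pad}
Let $m_1,\dots,m_k$, with $2\leq k\leq K$, be measures of mass $a\leq1$ on $[-2,2]^d$ that have bounded densities and a common target. Put $m_i:=m_k$ for $i>k$ and
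\[
\mu_i:=\frac1K\Big(m_i+(1-a)\vol|_{[5,6]^d}\Big).
\]
Then Lemma \ref{lem:bottleneck} applies with $E=\spt m_1$ and $\mu_1(E)=a/K$, for any Borel set $Z\subseteq[-3,3]^d$ that avoids every $\spt m_i$ and contains $\bigcap_{i\leq k}(\spt m_i)^+$.
\end{remark}

\subsection{Circulations that can be recognized locally}

Consider a directed multigraph on $\{1,\dots,k\}$ with $d$ edges, no loops and no isolated vertices. Its vertices will be classes and its edges will be the coordinates of $\R^d$. Let $J_i$ be the set of edges at $i$, and write $z^{J_i}$ for the restriction of $z\in\R^d$ to these coordinates. Define $\sigma_i\in\R^d$ by $\sigma_i^e=1$ if $e$ leaves $i$, $\sigma_i^e=-1$ if $e$ enters $i$, and $\sigma_i^e=0$ otherwise. Then $\sum_i\sigma_i=0$. The space of \emph{circulations} is
\[
U:=\{z\in\R^d:\sigma_i\cdot z=0\text{ for all }i\}.
\]
We call a quadratic form \emph{local} if it can be written as $\sum_iQ_i(z^{J_i})$, where the $Q_i$ are quadratic forms with integer coefficients. In this subsection $s=\lceil2d/K\rceil$.

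\begin{lemma}\label{lem:graph}
There are such a multigraph with $k\leq K$ and a local quadratic form $Q$, nonnegative on $U$, such that $V:=\{z\in U:Q(z)=0\}$ is a rational subspace with
\[
\dim V=s-1,\qquad\dim\{z^{J_i}:z\in V\}=\#J_i-1\quad\text{for all }i.
\]
If $K$ divides $d$, the multigraph consists of $d/K$ copies of the cycle $1\to2\to\dots\to K\to1$.
\end{lemma}

\begin{proof}
For $n\geq2$ let
\[
\Phi(y^1,\dots,y^n):=(n-1)\sum_{j=1}^{n-1}(y^{j+1}-y^j)^2-(y^n-y^1)^2.
\]
By the Cauchy--Schwarz inequality $\Phi\geq0$, with equality exactly on arithmetic progressions. Each term involves two cyclically consecutive entries, so $\Phi$ is local when applied to the successive edges of a cycle. Note also that any two terms of an arithmetic progression can be prescribed freely.

Write $d=qK+\rho$ with $0\leq\rho<K$, and start with $q$ copies of the cycle $1\to\dots\to K\to1$.

\emph{Case 1: $\rho=0$ or $2\rho>K$.} If $\rho>0$, add the cycle $1\to\dots\to\rho\to1$. There are now $s/2$ cycles, and the first one visits every vertex that is used. Let $Q$ be the sum of $\Phi$ over the other cycles. Given arbitrary arithmetic progressions on those cycles, the conditions $\sigma_i\cdot z=0$ can be solved for the values on the first cycle, uniquely up to an additive constant. Hence $\dim V=2(s/2-1)+1=s-1$. At each vertex we can prescribe the values on all incident edges except one edge of the first cycle, and the remaining value is then determined.

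\emph{Case 2: $0<2\rho\leq K$.} Now $s=2q+1$. Add the chords $j\to j+\rho$ for $1\leq j\leq\rho$. If $q=0$, the graph is a matching, $U=\{0\}$, and $Q=0$ works. Let $q\geq1$. Denote by $y^j$ the sum of the values on the $q$ cycle edges that leave $j$, and put $y^0:=y^K$. We use the $y^j$ as coordinates in place of the values on the first cycle. A vector is a circulation exactly when $y^{2\rho}=\dots=y^K$ and, for $1\leq j\leq\rho$, the value on the $j$-th chord equals both $y^{j-1}-y^j$ and $y^{j+\rho}-y^{j+\rho-1}$. These conditions can be met exactly when $y^j+y^{j+\rho}$ is the same for all $1\leq j\leq\rho$. This holds whenever
\begin{equation}\label{eq:AP}
(-y^1,\dots,-y^\rho,\ y^{\rho+1},\dots,y^{2\rho})
\end{equation}
is an arithmetic progression.

Let $Q$ be the sum of $\Phi$ over the cycles $2,\dots,q$ and over the sequence \eqref{eq:AP}, with the closing term $(y^{2\rho}+y^1)^2$ replaced by $(y^K+y^1)^2$. The replacement changes nothing on $U$ and makes $Q$ local. The space $V$ is parametrized by $q$ independent arithmetic progressions, so $\dim V=2q=s-1$. At a vertex $i\leq2\rho$, of degree $2q+1$, we can prescribe $y^{i-1}$, $y^i$ and the $2(q-1)$ values on the other cycles. At a vertex $i>2\rho$, of degree $2q$, we can prescribe $y^i$ and those $2(q-1)$ values. In both cases the remaining value is determined.
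\end{proof}

For $n\geq1$ let $N_n:=(2^{n+1}+1)^n$. Then
\begin{equation}\label{eq:Nn}
n\leq C\sqrt{\log N_n},\qquad N_{n+1}\leq e^{Cn}N_n.
\end{equation}
For odd $N$ let $I_N:=\ZZ^d\cap(-N/2,N/2)^d$. An affine subspace of dimension $j$ contains at most $N^j$ points of $I_N$, because it projects injectively to some $j$ coordinates.

\begin{lemma}\label{lem:behrend}
For $N=N_n$ there is a set $T\subseteq V\cap I_N$ with $\#T\geq e^{-Cn}N^{s-1}$ and the following property. If $w\in\ZZ^d$, and for every $i$ there is $t_i\in T$ with $w^{J_i}=t_i^{J_i}$, then $w\in V\cap I_N$.
\end{lemma}

\begin{proof}
Let $b=2^n$. Every $w\in I_N$ has a unique expansion $w=\sum_{j=0}^{n-1}(2b+1)^jw[j]$ with digits $w[j]\in\{-b,\dots,b\}^d$. Since $V$ is rational, at least $c(2b+1)^{s-1}$ digits belong to $V$. Hence at least $c^nN^{s-1}$ points of $I_N$ have all their digits in $V$. Put
\[
q_i(w):=\sum_jQ_i(w[j]^{J_i}).
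\]
This integer depends only on $w^{J_i}$, and the vector $(q_1,\dots,q_k)$ takes at most $(Cnb^2)^K\leq e^{Cn}$ values. Let $T$ be a largest set of points that have all their digits in $V$ and share the same value of this vector.

Let $w$ be as in the statement. Then $w\in I_N$, and $w[j]^{J_i}=t_i[j]^{J_i}$ for all $i$ and $j$. In particular every $w[j]$ is a circulation, so $Q(w[j])\geq0$. Moreover,
\[
\sum_jQ(w[j])=\sum_iq_i(t_i)=\sum_iq_i(t_1)=\sum_jQ(t_1[j])=0.
\]
Thus every digit of $w$ lies in $V$, and so does $w$.
\end{proof}

\section{Proofs of our main results}\label{sec:proofs}

In sections \ref{sec:frostman}--\ref{sec:linf}, the numbers $s$ and $r$ are given by \eqref{eq:s}.

\subsection{Existence of regular optimal attacks}\label{sec:frostman}

\begin{proof}[Proof of the bound \eqref{eq:frostman}]
By Lemma \ref{lem:strat} it suffices to prove the following. If $k\leq K$ compactly supported measures $m_1,\dots,m_k$, with mass at most $1$ and densities at most $L$, have a common target, then they have one that gives mass at most $C\delta^s$ to each ball of radius $\delta$. Only small $\delta$ need to be considered. For $k=1$ we take $m_1$ itself, so let $k\geq2$.

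\emph{The $\ell^\infty$ norm.} There is a coupling of $m_1,\dots,m_k$ under which $\max_jx_j^e-\min_jx_j^e\leq2\varepsilon$ for every coordinate $e$. For each tuple and each $e$, select two distinct indices, one attaining the maximum and one the minimum. Among these $2d$ selections some index $i$ occurs at least $s$ times. Break all ties by a fixed rule. Define $z^e:=\min_jx_j^e+\varepsilon$ if $i$ was selected for the minimum in coordinate $e$, and $z^e:=\max_jx_j^e-\varepsilon$ otherwise. The law of $z$ is a common target, and $|x_i^e-z^e|=\varepsilon$ for at least $s$ coordinates. If $z\in\oB_\delta(z_0)$, then $x_i\in\oB_{1+\delta}(z_0)$, and at least $s$ coordinates $x_i^e$ are within $\delta$ of $z_0^e\pm\varepsilon$. The set of such points has volume at most $C\delta^s$. Summing over $i$ gives the claim.

\emph{The other cases.} For $P\geq1$ let $h=\exp(P\varphi_P)$, where $\varphi_P$ is chosen as follows. For the Euclidean norm, $\varphi_P=|\cdot|^2$. Otherwise $\varphi_P$ is the sum of $|\cdot|^2/P$ and an even mollification of $\|\cdot\|^2$ at scale $1/P$. In both cases $h$ is even, smooth and strongly convex, $\varphi_P\geq\|\cdot\|^2$, and $\varphi_P\to\|\cdot\|^2$ locally uniformly. We check the hypothesis of Proposition \ref{prop:interp}, with $\theta$ independent of $P$. Write $u_j:=x_j-z(\bx)$.

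If $K=2$, then $u_2=-u_1$, so $H_1=H_2$ and we can take $\theta=1/2$.

For the Euclidean norm we have
\[
\sum_jh(u_j)u_j=0,\qquad H_j=2Ph(u_j)\big(I+2Pu_ju_j^{\top}\big).
\]
The first identity shows that $W:=\operatorname{span}\{u_j\}$ has dimension at most $\min\{K-1,d\}=r$. Choose $i$ with $|u_i|$ maximal. The space $W':=\R u_i+W^\perp$ has dimension at least $d+1-r=s$. For $\xi\in W'$ and all $j$ we have $|u_j\cdot\xi|\leq|u_i\cdot\xi|$, and also $h(u_j)\leq h(u_i)$. Hence $\xi^{\top}H\xi\leq K\,\xi^{\top}H_i\xi$ on $W'$. By the min-max principle we can take $\theta=1/K$.

For a general norm, the matrices $H^{-1}H_j$ add up to the identity. One of them therefore has trace at least $d/K\geq s-1+1/K$. Its eigenvalues lie in $(0,1]$, so the $s$-th largest is at least $\theta=1/(Kd)$.

Let $\gamma_P$ be an optimal plan for $c_h$. Since a common target exists,
\[
\int c_h\,d\gamma_P\leq K\exp\big(P(\varepsilon^2+o(1))\big)\qquad\text{as }P\to\infty.
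\]
By Markov's inequality, $\gamma_P\{\max_j\|u_j\|>\varepsilon'\}\to0$ for every $\varepsilon'>\varepsilon$. Restrict $\gamma_P$ to $\{\max_j\|u_j\|\leq2\}$ and push it forward by $\bx\mapsto(\bx,z(\bx))$. These measures are supported in a fixed compact set, so a subsequence converges weakly. The limit has $x_j$-marginals $m_j$ and is concentrated on $\{\max_j\|x_j-z\|\leq\varepsilon\}$. Its $z$-marginal is thus a common target. The bound of Proposition \ref{prop:interp} is uniform in $P$, and passes to the limit on open balls. The claim follows.
\end{proof}

\subsection{From regular attacks to upper bounds}\label{sec:upper}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:gain} and \ref{thm:loss}]
Let $\mu\in\D_L$ and $\delta\in(0,1/2)$. Take an optimal attack for the budget $1-\delta$ that satisfies \eqref{eq:frostman}, and convolve each component with the uniform probability measure on $\oB_\delta(0)$. The result $\nu$ is an attack with budget $1$. Convolution preserves domination and total mass, so it does not decrease the value. By \eqref{eq:duality}, Lemma \ref{lem:lipschitz} in the Appendix, and \eqref{eq:frostman},
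\begin{equation}\label{eq:smoothed}
\val(\nu)\geq R_{1-\delta}(\mu)\geq R_1(\mu)-C\delta,\qquad\nu_i\leq C\delta^{s-d}\vol.
\end{equation}
If $s<d$, choosing $\delta$ with $C\delta^{s-d}=M$ gives the upper bound in Theorem \ref{thm:loss}. If $s=d$, then \eqref{eq:frostman} with $\varepsilon=1$ already provides an optimal attack with densities at most $C$.

Now let $(f,Z)$ be a classifier with abstention and $\vol(Z)\leq v$. If $\|x-\tilde x\|\leq1$ and $\tilde x\notin Z$, then $\ell_{f,Z}(x,i)\geq1-f_i(\tilde x)$. Integrating against the couplings of $\mu_i$ and $\nu_i$ and using \eqref{eq:smoothed}, we get
\[
\sum_i\int\ell_{f,Z}(x,i)\,d\mu_i(x)\geq R(f,\nu)-\sum_i\nu_i(Z)\geq R_1(\mu)-C\delta-C\delta^{1-r}v.
\]
The choice $\delta=v^{1/r}$ yields $\Gain(v)\leq Cv^{1/r}$ for every norm.
\end{proof}

\subsection{Sharpness for the Euclidean norm}\label{sec:l2}

\begin{proof}[Proof of the Euclidean lower bounds in Theorems \ref{thm:gain}, \ref{thm:frostman} and \ref{thm:loss}]
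Let $n_1,\dots,n_{r+1}\in\R^r$ be unit vectors forming a regular simplex. Then $n_i\cdot n_j=-1/r$ for $i\neq j$, and the simplex contains the ball of radius $1/r$ about the origin. Consider the spherical caps
\[
\Sigma_i:=\{u\in\R^r:|u|=1,\ |u-n_i|\leq1/(2r)\}.
\]
We have $u\cdot n_1\geq1/2$ on $\Sigma_1$, and $u\cdot n_1\leq-1/(2r)$ on $\Sigma_i$ for $i\geq2$. Let $\tau$, $U_i$ and $Y$ be independent and uniformly distributed on $[0,1/2]$, $\Sigma_i$ and $[0,1]^{d-r}$. For $i\leq r+1$ let $K\mu_i$ be the law of
\[
(U_i-\tau n_1,\ Y)\in\R^r\times\R^{d-r},
\]
and put $\mu_i:=\mu_{r+1}$ for $i>r+1$. The map $(u,\tau)\mapsto u-\tau n_1$ is injective on $\Sigma_i\times\R$, with Jacobian $|u\cdot n_1|\geq1/(2r)$. Hence $\mu\in\D_L$. The law of $(-\tau n_1,Y)$, divided by $K$, is a common target.

For $\delta<1/(4r)$ let $E$ be the part of $\spt\mu_1$ where $\tau\leq\delta$, so that $\mu_1(E)=2\delta/K$. Suppose that $y\in\R^r$ is within distance $1$ of points $u_i-\tau_in_1$ for $i=1,\dots,r+1$, where $u_i\in\Sigma_i$, $\tau_i\geq0$ and $\tau_1\leq\delta$. From $u_i\cdot(u_i-\tau_in_1-y)\leq1$ we obtain
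\[
u_i\cdot y\geq-\tau_i\,u_i\cdot n_1\geq-\delta\qquad\text{for all }i.
\]
On the other hand, some $i$ satisfies $n_i\cdot y\leq-|y|/r$, and then $u_i\cdot y\leq-|y|/(2r)$. Thus $|y|\leq2r\delta$. Since $|U_i-\tau n_1|\geq1/2$, Lemma \ref{lem:bottleneck} applies with
\[
Z:=\{y\in\R^r:|y|\leq2r\delta\}\times[-1,2]^{d-r},\qquad\vol(Z)\leq C\delta^r.
\]
Part (i) of the lemma, with $\delta=cv^{1/r}$, gives $\Gain_\mu(v)\geq cv^{1/r}$. The set $Z$ is covered by $C\delta^{r-d}$ balls of radius $\delta$. By part (ii), every optimal attack gives one of them $\nu_1$-mass at least $c\delta^{d+1-r}=c\delta^s$. If $r\geq2$, part (iii) with $\delta=cM^{-1/(r-1)}$ and $c$ small gives $\Loss_\mu(M)\geq cM^{-1/(r-1)}$, and $r-1=d-s$.
\end{proof}

\subsection{Sharpness for the $\ell^\infty$ norm}\label{sec:linf}

\begin{proof}[Proof of the $\ell^\infty$ lower bounds in Theorems \ref{thm:gain}, \ref{thm:frostman} and \ref{thm:loss}]
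Take the multigraph of Lemma \ref{lem:graph} and the set $T$ of Lemma \ref{lem:behrend}, with $N=N_n$. Put $\eta:=1/(2N)$. Let $t$ be uniform on $T$. For each vertex $i$ define a random vector $X_i$ by
\[
X_i^e:=\begin{cases}\eta t^e+\sigma_i^e(1-\eta\xi^e)&\text{if }e\in J_i,\\ \zeta^e&\text{if }e\notin J_i,\end{cases}
\]
where the $\xi^e$ are uniform on $[0,1/(8d)]$, the $\zeta^e$ are uniform on $[-1/2,1/2]$, and all variables are independent. Let $m_i$ be $a$ times the law of $X_i$, where
\[
a:=\#T/N^s\in[e^{-Cn}/N,\ 1/N].
\]
Since $\|\eta t\|_\infty<1/4$, we have $\|X_i-\eta t\|_\infty\leq1$. Hence the $m_i$ have a common target.

The fibers of $z\mapsto z^{J_i}$ in $V$ have dimension $s-\#J_i$, so each contains at most $N^{s-\#J_i}$ points of $T$. Different values of $t^{J_i}$ place $X_i$ in disjoint boxes of volume $(16dN)^{-\#J_i}$. The density of $m_i$ is therefore at most
\[
N^{-s}\,N^{s-\#J_i}\,(16dN)^{\#J_i}\leq(16d)^d.
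\]

Suppose that $y$ is within distance $1$ of every $\spt m_i$. Then there are $t_i\in T$ such that
\[
\sigma_i^e\,(y^e/\eta-t_i^e)\geq-\frac1{8d}\qquad\text{for all $i$ and all }e\in J_i.
\]
The $2d$ numbers on the left add up to zero, because $\sum_i\sigma_i=0$ and $\sigma_i\cdot t_i=0$. Each of them thus has absolute value at most $1/4$. It follows that the integer vector $w$ nearest to $y/\eta$ satisfies $w^{J_i}=t_i^{J_i}$ for all $i$. By Lemma \ref{lem:behrend}, $y$ belongs to
\[
Z:=\eta\big((V\cap I_N)+[-1/4,1/4]^d\big).
\]
This set consists of at most $N^{s-1}$ cubes of side less than $1/N$, so $\vol(Z)\leq N^{-r}$. It lies in $(-1/2,1/2)^d$, whereas $|X_i^e|>1/2$ for $e\in J_i$. Remark \ref{rem:pad} and Lemma \ref{lem:bottleneck} now produce $\mu\in\D_L$ with
\[
\Gain_\mu(N^{-r})\geq e^{-Cn}N^{-1},\qquad K\Loss_\mu(M)\geq e^{-Cn}N^{-1}-MN^{-r}.
\]
Moreover, every optimal attack gives $\nu_1$-mass at least $e^{-Cn}N^{-s}$ to one of the cubes.

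For Theorem \ref{thm:gain} take the least $n$ with $N_n\geq v^{-1/r}$. For Theorem \ref{thm:frostman} take the least $n$ with $N_n\geq1/\delta$. For Theorem \ref{thm:loss} take the least $n$ with $e^{-Cn}N_n^{r-1}\geq2M$. In each case \eqref{eq:Nn} gives the stated bound.
\end{proof}

\subsection{The other $\ell^p$ norms}\label{sec:lp}

Near a unit vector with some vanishing coordinates, a cap of depth $\delta$ of the $\ell^p$ ball has width of order $\delta^{1/p}$ in those coordinates, and at least $\delta^{1/2}$ in the other tangential directions. We run the previous construction between these two scales.

\begin{proof}[Proof of Theorem \ref{thm:lp}]
Assume first that $4$ divides $d$. Apply Lemmas \ref{lem:graph} and \ref{lem:behrend} with four classes, indexed modulo $4$. Then $\#J_i=d/2$, the set $J_{i+2}$ is the complement of $J_i$, $\dim U=d-3$ and $\dim V=d/2-1$. In particular $z\mapsto z^{J_i}$ is injective on $V$. Put
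\[
\alpha:=\max\{1/2,1/p\},\qquad\beta:=\min\{1/2,1/p\}.
\]
For $N=N_n$ with $n$ large, define $\delta$ by $\delta^{\beta-\alpha}=N$.

\emph{Step 1: caps.} Let $u_i$ be the $\ell^p$-normalization of $\sigma_i$ if $p>2$, and of $\sigma_{i+2}$ if $p<2$. Let $\psi_i(\xi):=u_i\cdot\xi/|u_i|^2$. Then $\sum_i\psi_i=0$, and every $\psi_i$ vanishes on $U$. For $\|\xi\|_\infty\leq2$, expanding each coordinate gives
\begin{equation}\label{eq:cap}
\|u_i+\xi\|_p^p=1+p\,\psi_i(\xi)+\sum_{e:\,u_i^e\neq0}b_e(\xi^e)+\sum_{e:\,u_i^e=0}|\xi^e|^p.
\end{equation}
The Taylor remainders satisfy $0\leq b_e(t)\leq Ct^2$, and $b_e(t)\geq ct^2$ if $p>2$. Let $\Xi_i$ be the set of $\xi\in\R^d$ with
\[
|\xi^e|\leq\delta^\alpha\ \ (e\in J_i),\qquad|\xi^e|\leq\delta^\beta\ \ (e\notin J_i),\qquad-2C_0\delta\leq\psi_i(\xi)\leq-C_0\delta.
\]
By \eqref{eq:cap}, $u_i+\Xi_i\subseteq\oB_1(0)$ if the constant $C_0$ is large enough. The sets $\Xi_i$ are congruent. Since $\psi_i$ involves exactly the coordinates bounded by $\delta^{1/2}$, their volume is comparable to $\delta^{(\alpha+\beta)d/2+1/2}$.

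Suppose that $y$ is within distance $1$ of $z_i+u_i+\xi_i$ for $i=1,\dots,4$, where $z_i\in U$ and $\xi_i\in\Xi_i$. Put $\zeta_i:=z_i+\xi_i-y$. Then $\|u_i+\zeta_i\|_p\leq1$, so $\psi_i(\zeta_i)\leq0$ by \eqref{eq:cap}. Also $\sum_i\psi_i(\zeta_i)=\sum_i\psi_i(\xi_i)\geq-8C_0\delta$. Hence $\psi_i(\zeta_i)\geq-8C_0\delta$ for each $i$, and \eqref{eq:cap} gives $|\zeta_i^e|\leq C\delta^\alpha$ for $e\in J_i$. Thus, for a constant $C_1\geq1$,
\begin{equation}\label{eq:pinned}
|y^e-z_i^e|\leq C_1\delta^\alpha\qquad\text{for all $i$ and all }e\in J_i.
\end{equation}

\emph{Step 2: the data.} Put $\eta:=4C_1\delta^\alpha$, so that $\eta N=4C_1\delta^\beta$. Let
\[
T':=\{t'\in U\cap\ZZ^d:\|t'\|_\infty\leq c_1\delta^{-\beta}\},\qquad\Omega:=\eta\,(T+NT')\subseteq U,
\]
where the constant $c_1$ is so small that $\Omega\subseteq\oB_{1/4}(0)$ for large $n$. The cardinality of $T'$ is comparable to $\delta^{-\beta(d-3)}$.

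For fixed $i$, the sets $\eta(t+Nt')+u_i+\Xi_i$ with $(t,t')\in T\times T'$ are disjoint. Indeed, the $J_i$-coordinates of a point of such a set determine $(t+Nt')^{J_i}$, hence $t^{J_i}$, and hence $t$. The point then determines $t'$, because $\eta N\geq4\delta^\beta$. Let $m_i$ be Lebesgue measure on the union of these sets. A multiple of the counting measure on $\Omega$ is a common target of the $m_i$. Their mass is
\[
a=\#T\cdot\#T'\cdot\vol(\Xi_1)=\delta^{\alpha+2\beta+1/2+o(1)}\geq\delta^{5/2+o(1)}.
\]

\emph{Step 3: the bottleneck.} Let $y$ be within distance $1$ of every $\spt m_i$. By \eqref{eq:pinned}, $y/\eta$ is within $\ell^\infty$ distance $1/4$ of an integer vector that agrees on each $J_i$ with an element of $T+NT'$. Write this vector as $w+Nw'$ with $w\in I_N$ and $w'\in\ZZ^d$. On each $J_i$, the vector $w$ agrees with an element of $T$, and $w'$ agrees with an element of $T'$. Hence $w\in V$ by Lemma \ref{lem:behrend}, and $w'\in T'$. So $y$ lies in
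\[
Z:=\eta\big((V\cap I_N)+NT'+[-1/4,1/4]^d\big),
\]
and
\[
\vol(Z)\leq CN^{d/2-1}\delta^{-\beta(d-3)}\delta^{\alpha d}=C\delta^{(\alpha-\beta)d/2+\alpha+2\beta}\leq C\delta^{((\alpha-\beta)d+1)/2}.
\]
For large $n$ the set $Z$ lies in $\oB_{1/2}(0)$, and the supports of the $m_i$ lie outside this ball. By Remark \ref{rem:pad} and Lemma \ref{lem:bottleneck}, $\Gain(\vol(Z))\geq a/K^2$. Since $\log N_{n+1}/\log N_n\to1$, for all small $v$ we obtain
\[
\Gain(v)\geq v^{\frac{5+o(1)}{(\alpha-\beta)d+1}}\geq v^{\frac5{(\alpha-\beta)d}}.
\]

For general $d\geq4$, carry out the construction in dimension $d'=4\lfloor d/4\rfloor\geq d/2$. Then multiply the $m_i$ by Lebesgue measure on $[0,1]^{d-d'}$, and $Z$ by $[-1,2]^{d-d'}$. As $\alpha-\beta=|1/2-1/p|$, the theorem follows.
\end{proof}

\section{Conclusion and future works}\label{sec:conclusion}

For $\ell^2$ and $\ell^\infty$ perturbations, one integer $s$ determines how concentrated an optimal attack must be, how much the adversary loses by using bounded densities, and how much the learner gains by abstaining on a small set. The codimension $d-s$ is at most $K-2$ in the Euclidean case. In the $\ell^\infty$ case it grows linearly with $d$ as soon as there are three classes.

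Several questions remain. Our $\ell^\infty$ bounds differ by a factor of Behrend type. When $K\geq d$ this factor can be removed, since then $Q=0$ and one can take $T=V\cap I_N$ for every odd $N$. We do not know whether it is necessary in general, as it is in the problem of Ruzsa and Szemer\'edi. For the other $\ell^p$ norms and $K\geq4$, Theorem \ref{thm:lp} and section \ref{sec:upper} show that the exponent of $\Gain$ is of order $1/d$, but they do not give its value. Finally, our results concern the worst case over bounded densities in a fixed dimension. It would be useful to know the rates for smooth positive densities, and the best dependence of the constants on $d$.

\begin{thebibliography}{99}

\bibitem{AC} {\sc M.~Agueh and G.~Carlier}, {\em Barycenters in the Wasserstein space}, SIAM J. Math. Anal., 43 (2011), pp.~904--924.

\bibitem{AFM} {\sc P.~Awasthi, N.~S. Frank, and M.~Mohri}, {\em On the existence of the adversarial Bayes classifier (extended version)}, arXiv:2112.01694, (2021).

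\bibitem{BBSZ} {\sc M.-F. Balcan, A.~Blum, D.~Sharma, and H.~Zhang}, {\em An analysis of robustness of non-Lipschitz networks}, J. Mach. Learn. Res., 24 (2023).

\bibitem{Behrend} {\sc F.~A. Behrend}, {\em On sets of integers which contain no three terms in arithmetical progression}, Proc. Nat. Acad. Sci. U.S.A., 32 (1946), pp.~331--332.

\bibitem{BFRh} {\sc C.~Brizzi, G.~Friesecke, and T.~Ried}, {\em $h$-Wasserstein barycenters}, arXiv:2402.13176, (2024).

\bibitem{BFRp} {\sc C.~Brizzi, G.~Friesecke, and T.~Ried}, {\em $p$-Wasserstein barycenters}, arXiv:2405.09381, (2024).

\bibitem{BP} {\sc C.~Brizzi and L.~Portinale}, {\em On the $q$-integrability of $p$-Wasserstein barycenters}, arXiv:2602.18293, (2026).

\bibitem{BGM} {\sc L.~Bungert, N.~Garc\'ia Trillos, and R.~Murray}, {\em The geometry of adversarial training in binary classification}, Inf. Inference, 12 (2023), pp.~921--968.

\bibitem{GG} {\sc C.~A. Garc\'ia Trillos and N.~Garc\'ia Trillos}, {\em Lower bounds on adversarial robustness for multiclass classification with general loss functions}, arXiv:2510.01969, (2025).

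\bibitem{GJKmot} {\sc N.~Garc\'ia Trillos, M.~Jacobs, and J.~Kim}, {\em The multimarginal optimal transport formulation of adversarial multiclass classification}, J. Mach. Learn. Res., 24 (2023), pp.~1--56.

\bibitem{GJK} {\sc N.~Garc\'ia Trillos, M.~Jacobs, and J.~Kim}, {\em On the existence of solutions to adversarial training in multiclass classification}, arXiv:2305.00075, (2023).

\bibitem{Jog} {\sc V.~Jog}, {\em Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications}, IEEE Trans. Inform. Theory, 67 (2021).

\bibitem{KK} {\sc J.~Kim and D.~Kwon}, {\em Statistical inference for adversarial training: central limit theorems via optimal transport}, arXiv:2609.22240, (2026).

\bibitem{Kneser} {\sc M.~Kneser}, {\em \"Uber den Rand von Parallelk\"orpern}, Math. Nachr., 5 (1951), pp.~241--251.

\bibitem{McCann} {\sc R.~J. McCann}, {\em A convexity principle for interacting gases}, Adv. Math., 128 (1997), pp.~153--179.

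\bibitem{Pass} {\sc B.~Pass}, {\em On the local structure of optimal measures in the multi-marginal optimal transportation problem}, Calc. Var. Partial Differential Equations, 43 (2012), pp.~529--536.

\bibitem{PJ} {\sc M.~S. Pydi and V.~Jog}, {\em The many faces of adversarial risk}, in Advances in Neural Information Processing Systems, vol.~34, 2021, pp.~10000--10012.

\bibitem{RS} {\sc I.~Z. Ruzsa and E.~Szemer\'edi}, {\em Triple systems with no six points carrying three triangles}, in Combinatorics (Keszthely, 1976), Vol.~II, North-Holland, 1978, pp.~939--945.

\bibitem{Tramer} {\sc F.~Tram\`er}, {\em Detecting adversarial examples is (nearly) as hard as classifying them}, in Proceedings of the 39th International Conference on Machine Learning, 2022.

\bibitem{VC} {\sc P.~Vrana and M.~Christandl}, {\em Entanglement distillation from Greenberger--Horne--Zeilinger shares}, Comm. Math. Phys., 352 (2017), pp.~621--627.

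\end{thebibliography}

\appendix
\section{Dependence of the risk on the budget}

\begin{lemma}\label{lem:lipschitz}
For every norm, every $\mu\in\D_L$ and every $\varepsilon\in(0,1)$, we have $R_1(\mu)-R_\varepsilon(\mu)\leq C(1-\varepsilon)$.
\end{lemma}

\begin{proof}
Write $B=\oB_1(0)$. We first recall the proof of Kneser's inequality: for a bounded Borel set $E$,
\begin{equation}\label{eq:kneser}
\vol(E+\varepsilon B)\geq\varepsilon^d\vol(E+B).
\end{equation}
Let $F$ be a finite ordered set, and assign each point of $\R^d$ to the first of its nearest points in $F$. By the triangle inequality, the cell of $x\in F$ is star-shaped about $x$. For $\varepsilon'\geq\varepsilon$, the homothety with center $x$ and ratio $\varepsilon/\varepsilon'$ therefore maps the part of this cell inside $x+\varepsilon'B$ into its part inside $x+\varepsilon B$. Summing over the cells gives $\vol(F+\varepsilon B)\geq(\varepsilon/\varepsilon')^d\vol(F+\varepsilon'B)$. Apply this to a finite $\eta$-net $F\subseteq E$ with $\varepsilon'=1+\eta$, and let $\eta\to0$, to obtain \eqref{eq:kneser}.

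Now let $f\in\F$, and put $E_{i,t}:=\{1-f_i>t\}\cap([-L,L]^d+B)$. For $x\in[-L,L]^d$ and a radius $\varepsilon'\leq1$, the supremum of $1-f_i$ over $\oB_{\varepsilon'}(x)$ exceeds $t$ exactly when $x\in E_{i,t}+\varepsilon'B$. By the layer-cake formula and \eqref{eq:kneser}, the objectives in \eqref{eq:closed} for the budgets $1$ and $\varepsilon$ differ by at most
\[
L\sum_i\int_0^1\big(\vol(E_{i,t}+B)-\vol(E_{i,t}+\varepsilon B)\big)\,dt\leq KL(1-\varepsilon^d)\vol([-L,L]^d+2B).
\]
Taking the infimum over $f$ proves the lemma.
\end{proof}

\end{document}
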